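# Limits of Phase-by-Phase Regret Guarantees for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a regret guarantee for the $K$-armed linear contextual bandit can be when time is cut into consecutive phases and the noise is controlled one phase at a time. The adaptively phased algorithm AP-UCB has such a guarantee of order $\tilde O(d^\alpha\sqrt T)$ with $\frac12\le\alpha\le1$, whereas the minimax exponent is $\frac12$. We show that the worst-case value $\alpha=1$ cannot be improved in this way.

For large $d$ and $T\ge d^5$, every regret bound obtained by summing conditional failure probabilities over the phases is $\Omega(\sqrt{\kappa dT}/\log d)$. Here $\kappa=\min\{K,\sqrt d\}$ if $K\le d$, and $\kappa=\min\{\sqrt K,d\}$ otherwise. This holds for all rules for choosing arms and phases, even when the contexts are known in advance and the self-normalized confidence bound is also available. Under Gaussian noise we match the bound up to logarithmic factors for $K\le\sqrt d$ and for $K\ge d^2$.

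The result restricts the form of the guarantee and does not change the minimax regret of the exact model. We derive it from a regret lower bound for all phased algorithms when the rewards of each phase may be shifted by a vector of norm at most one.

## 1 Introduction

In a linear contextual bandit, the learner picks one of $K$ arms in each of $T$ rounds. Every arm carries a $d$-dimensional context, and its mean reward is an unknown linear function of that context. When the contexts are fixed before play begins, the minimax regret is $\sqrt{dT}$ up to factors logarithmic in $K$ and $T$ (Auer, 2002; Chu et al., 2011; Li et al., 2019).

The algorithms of these papers sort the rounds into groups, in such a way that the arms of a group do not depend on its own rewards. Independence gives confidence intervals that are narrower by a factor of about $\sqrt d$ than the self-normalized intervals of Abbasi-Yadkori et al. (2011). The drawback is that the groups are interleaved in time.

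The paper *Adaptively Phased Algorithm for Linear Contextual Bandits* (Anonymous, n.d.) seeks the same independence from consecutive, or monotone, phases. Its algorithm, AP-UCB, fixes all arms of a phase before pulling any of them. It uses the narrow interval when a trace condition and a determinant condition are compatible, and falls back on the wide interval otherwise. The resulting guarantee is $O(d^\alpha\sqrt{T\log T\log(KT)})$, where $\alpha\in[\frac12,1]$ grows with the number of phases.

One might hope to reach $\alpha=\frac12$ on all context sequences with a better switching rule, by retaining every past estimate, or with sharper inequalities inside each phase. We show that none of these changes is enough. Changing contexts can force about $d$ phases. Each phase can conceal a discrepancy that is too small to detect within that phase, and these discrepancies together can hide the best arms for the whole horizon.

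### 1.1 Related works

For a fixed arm set, phased elimination attains regret $\tilde O(\sqrt{dT})$ through a union bound over consecutive phases (Lattimore & Szepesvári, 2020, Chapter 22). The obstruction studied here therefore comes from the changing contexts.

The closest lower bounds concern the number of updates. Han et al. (2020) treat batch schedules fixed in advance. Ruan et al. (2021) show that $\Omega(d\log T/\log(d\log T))$ policy switches are needed for $\sqrt T$-type regret. They also attain regret $\tilde O(\sqrt{dT})$ with $O(d\log d\log T)$ switches, using confidence bounds that pool rewards across switches. Neither these results nor the $\Omega(\sqrt{dT\log T\log K})$ bound of Li et al. (2019) exclude a phase-by-phase guarantee with $\alpha=\frac12$. Khamaru et al. (2021) and Lattimore (2023) show that some adaptive designs force confidence intervals to widen by $\sqrt d$. Those designs are chosen to be bad, whereas here the learner chooses the design.

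Our construction borrows several ideas.

- Forcing updates by introducing fresh coordinates is in the spirit of Han et al. (2020) and Ruan et al. (2021).
- Erasing the reward of a good arm is standard in corrupted bandits (Lykouris et al., 2018; Bogunovic et al., 2021). There the adversary has a total budget that it may concentrate. Our adversary has a small budget in each phase, and the learner decides what the phases are.
- Nearly orthogonal arms come from lower bounds under misspecification (Du et al., 2020; Lattimore et al., 2020).
- Jin (2026) hides one arm in each of a sequence of blocks to prove lower bounds for adaptively chosen arm sets. Our arm sets are fixed and public.
- Modelling a confidence interval by an adversarial answer within a tolerance goes back to statistical queries (Kearns, 1998).

### 1.2 Contributions

Throughout, let
$$\kappa=\begin{cases}K,&2\le K\le\sqrt d,\\ \sqrt d,&\sqrt d<K\le d,\\ \sqrt K,&d<K<d^2,\\ d,&K\ge d^2.\end{cases}$$
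All lower bounds assume $T\ge d^5$. The two main ones also assume that $d$ exceeds an absolute constant.

- The two confidence inequalities used for AP-UCB, evaluated at the offered contexts, cannot by themselves imply a regret bound below $d\sqrt T/9$ for any phased algorithm, even with two arms (Proposition 3.2).
- If the rewards of each phase may be shifted by a vector of squared norm $\varepsilon\le1$, every phased algorithm suffers regret $\Omega(\sqrt{\varepsilon\kappa dT/\log d})$ with constant probability (Theorem 4.1).
- In the exact Gaussian model, a guarantee assembled from arbitrary conditional events on $q$ consecutive phases is $\Omega(\sqrt{\kappa dT/q}/\log d)$ (Theorem 4.2). Hence $q=1$ forces $\alpha=1$, and $\alpha=\frac12$ requires events that span $\tilde\Omega(d)$ phases.
- Under Gaussian noise, an algorithm with $O(d\log T)$ phases has a phase-by-phase guarantee $\tilde O(\sqrt{dT\min\{K,d\}})$ and tolerates the shifts (Theorem 4.3). So for $\varepsilon=q=1$, both theorems are tight up to logarithmic factors when $K\le\sqrt d$ or $K\ge d^2$.

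## 2 Problem formulation

In round $t$, arm $i$ has context $b_i(t)\in\mathbb R^d$. The learner pulls arm $a(t)$, and we write $x_t=b_{a(t)}(t)$. We work under the following assumptions.

**A1. Linear reward.** *The reward is $r(t)=x_t^\top\mu+\eta(t)$ for an unknown $\mu\in\mathbb R^d$.*

**A2. Bounded norms.** *We have $\|b_i(t)\|\le1$ and $\|\mu\|\le1$.*

**A3. Gaussian error.** *The errors $\eta(t)$ are independent $\mathcal N(0,1)$ variables.*

**A4. Oblivious contexts.** *The context sequence is fixed before the first round.*

Assumption A3 is a special case of sub-Gaussian noise, so our lower bounds also apply to guarantees claimed for that larger class. Let $regret(t)=\max_i b_i(t)^\top\mu-x_t^\top\mu$ and $R(T)=\sum_{t\le T}regret(t)$.

A *phased algorithm* starts with $t_0=0$. At the start of phase $m$ it draws a fresh random seed $U_m$. It then selects an end point $t_m\in(t_{m-1},T]$ and the arms of rounds $t_{m-1}+1,\dots,t_m$. These choices may depend on the seeds so far, all rewards of earlier phases, $T$, and the entire context sequence. The number of phases is unrestricted. Access to future contexts is allowed because AP-UCB previews them before committing to a phase.

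Let $\mathcal F_m$ be generated by $U_1,\dots,U_m$ and $r(1),\dots,r(t_m)$. Phases after round $T$ are empty.

**Definition 2.1. Local guarantee.** *A phased algorithm has the $q$-local guarantee $G$ at level $\delta$ if, for every context sequence and every $\mu$, there are events $\mathcal E_1,\dots,\mathcal E_T$ and $\mathcal G\in\mathcal F_T$ such that:*

*(L1) $\mathcal E_m\in\mathcal F_{m+q-1}$ for every $m$, and $\sum_m\mathbb P(\mathcal E_m^c\mid\mathcal F_{m-1})\le\delta$ almost surely;*

*(L2) $\mathbb P(\mathcal G^c)\le\delta e^{-d}$;*

*(L3) $R(T)\le G$ on $\mathcal G\cap\bigcap_m\mathcal E_m$.*

The case $q=1$ is what we call a phase-by-phase guarantee. The events need not be confidence intervals. They may depend on $\mu$, on all earlier data, and on all future contexts. The event $\mathcal G$ may involve the whole run, and it accommodates the self-normalized bound. Section A.1.1 checks that the guarantee of AP-UCB, with ridge parameter $\lambda\ge1$, is 1-local.

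**Definition 2.2. Distortion.** *An $\varepsilon$-distortion is a rule that adds a number $\zeta(t)$ to each reward. The numbers of phase $m$ are determined by $\mathcal F_{m-1}$ and the arms of phase $m$, and they satisfy*
$$\sum_{t=t_{m-1}+1}^{t_m}\zeta(t)^2\le\varepsilon .$$
*The rule may depend on the instance. Regret is still measured with $\mu$.*

## 3 Proposed construction

The hard context sequences have two parts. Section 3.1 describes rounds that keep phases short. Section 3.2 shows that these rounds already defeat the two inequalities used for AP-UCB. Section 3.3 builds arms that stay hidden from arbitrary tests on a single phase.

### 3.1 Forcing the phases to switch

Fix integers $H\le d/2$ and $L$ with $T/(4H)\le L\le T/(2H)$. The first $2HL$ rounds form $H$ *blocks*, and any remaining rounds offer only zero contexts. Block $j$ consists of $L$ *clock rounds* followed by $L$ *test rounds*.

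In a clock round of block $j$, arm 1 has context $e_j$ and every other arm has context $-e_j$. We set $\mu_j=\sigma_j/\sqrt d$ with $\sigma_j\in\{-1,1\}$. The contexts of the test rounds are supported on the last $n=\lfloor d/2\rfloor$ coordinates.

Call a phase *long* if it contains all clock rounds of some block, and let $\mathcal L$ be the event that some phase is long. A phase that is not long meets the test rounds of at most one block. If $T\ge d^5$, then
$$L/\sqrt d\ \ge\ T/(2d^{3/2})\ \ge\ d\sqrt T/2. \tag{1}$$

**Lemma 3.1.** *Let $\sigma$ be uniform and independent of the seeds, the errors and the other parameters. Suppose that, for each $j$, the rule generating the rewards before block $j$ does not use $\sigma_j$. Let $R_{\rm clock}$ be the regret in the clock rounds. Then*
$$\mathbb P(\mathcal L,\ R_{\rm clock}\ge L/\sqrt d)\ge\mathbb P(\mathcal L)/2 .$$

*Proof.* Let $\mathcal L_j$ be the event that $j$ is the first block whose clock rounds all lie in one phase. This event, and on it the arms of those rounds, are determined by the seeds and the rewards before block $j$. Flipping $\sigma_j$ therefore changes neither. The regrets in those rounds under the two signs add up to $2L/\sqrt d$, so at least one of them is at least $L/\sqrt d$. Summing over $j$ proves the claim. □

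### 3.2 The two confidence bounds

For a set $S$ of rounds, let $B_S=I_d+\sum_{t\in S}x_tx_t^\top$ and $\hat\mu_S=B_S^{-1}\sum_{t\in S}x_tr(t)$. The analysis of AP-UCB uses the noise only through inequalities of the form
$$|b_i(t)^\top(\hat\mu_S-\mu)|\le\beta\,\|b_i(t)\|_{B_S^{-1}}. \tag{2}$$
It takes $\beta=\tilde O(1)$ when $S$ is a single phase, and $\beta=\tilde O(\sqrt d)$ when $S$ pools phases.

**Proposition 3.2.** *Let $d\ge2$, $K\ge2$ and $T\ge d^5$. For every phased algorithm, there are contexts, a parameter $\mu$ satisfying A2, and a deterministic rule for generating rewards such that:*

*(i) inequality (2) holds for all $i,t$ with $\beta=1$ whenever $S$ is a phase;*

*(ii) inequality (2) holds for all $i,t$ with $\beta=\sqrt d$ for every set $S$;*

*(iii) $\mathbb E R(T)\ge d\sqrt T/9$.*

The proof is in Section A.1.2. Its rewards look nothing like Gaussian data, so an analysis with other inequalities could exclude them. The next construction removes this possibility.

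### 3.3 Hidden arms

Divide the $H$ blocks into $g$ *groups* of $H/g$ consecutive blocks. Each group owns $w$ *menus*. In each block of the group, each of these menus is offered in $L/w$ test rounds, in a fixed order.

Menu $i\in\{1,\dots,gw\}$ consists of unit vectors $v_{i,1},\dots,v_{i,k}\in\mathbb R^n$, where $k\le K$. The remaining $K-k$ arms are copies of the first arm and are identified with it.

Let $J_1,\dots,J_{gw}$ be independent and uniform on $\{1,\dots,k\}$, and put $u_J=\sum_iv_{i,J_i}$. A *hit* is a pull of arm $J_i$ from menu $i$.

**Lemma 3.3.** *There are absolute constants $c_1>0$ and $d_0$ with the following property. For $d\ge d_0$ and $K\ge2$, one can choose $g,w,H,k$, the menus, and a number $\rho\in[1/d,3/4]$ with*
$$gw\le n,\qquad n/2\le H\le n,\qquad 1/\rho\ge c_1\kappa/\log d,$$
*such that the following hold for every multiple $L$ of $w$.*

*(M1) With probability at least $0.99$ over $J$, we have $|v_{i,a}^\top u_J-\mathbf 1\{a=J_i\}|\le\sqrt\rho/4$ for all $i,a$.*

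*(M2) Fix any group and any sequence of arms for its test rounds. With probability at least $0.99$ over $J$, every block of the group contains at most $\rho L$ hits.*

For $K\le d$, we interleave many orthogonal menus, so that the number of hits in a block concentrates. For $K>d$, we offer one large menu at a time, so that the learner cannot try all its arms. The proof is in Section A.1.3.

## 4 Regret analysis

The first theorem applies to every phased algorithm, however it is analyzed.

**Theorem 4.1. Regret under distortion.** *There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$, $K\ge2$ and $T\ge d^5$, some context sequence has the following property. For every phased algorithm and every $\varepsilon\in(0,1]$, there are a parameter $\mu$ and an $\varepsilon$-distortion with $\sum_{t\le T}\zeta(t)^2\le\varepsilon d$ under which, with probability at least $0.48$,*
$$R(T)\ge c\sqrt{\varepsilon\kappa dT/\log d}.$$

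*A sketch of proof.* Let the test coordinates of $\mu$ be $\Delta u_J$, with $\Delta^2$ of order $\varepsilon/(\rho L)$. The distortion erases the small inner products between different arms, as well as the reward of the first $\rho L$ hits in each block. By (M1), this costs at most $\varepsilon$ per block. A learner that uses a long phase pays for it by Lemma 3.1. Otherwise, (M2) shows that most groups return pure noise in their test rounds, and the regret is of order $T\Delta$. □

The distortion is mild. It moves the prediction $b^\top\hat\mu_S$ of a single phase $S$ by at most $\sqrt\varepsilon\,\|b\|_{B_S^{-1}}$, which is less than the usual confidence width.

Theorem 4.1 also has a consequence for undistorted rewards. Suppose an algorithm sees each phase only through a fitted parameter, and that this fit is only promised to minimize the ridge objective of the phase to additive error $\varepsilon$. Then $B_S^{-1}\sum_{t\in S}x_t(r(t)+\zeta(t))$ is a valid fit, because its excess objective is $\|\sum_{t\in S}x_t\zeta(t)\|^2_{B_S^{-1}}\le\varepsilon$. So for worst-case valid fits, such an algorithm suffers the regret of Theorem 4.1, however it combines them.

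Our main result transfers Theorem 4.1 to the exact model.

**Theorem 4.2. Limit of local guarantees.** *There are absolute constants $c'>0$ and $d_0$ such that the following holds for $d\ge d_0$, $K\ge2$, $T\ge d^5$ and $q\ge1$. Under A1–A4, every $q$-local guarantee $G$ of a phased algorithm at level $\delta\le1/10$ satisfies*
$$G\ge\frac{c'}{\log d}\sqrt{\frac{\kappa dT}{q}} .$$

*A sketch of proof.* Apply Theorem 4.1 with $\varepsilon$ of order $1/(q\log d)$. With high probability, the likelihood ratio between distorted and exact rewards is at most $e$ on every window of $q$ phases, and at most $e^d$ on the whole run. The events of Definition 2.1 therefore remain likely under the distortion, and so does the bound $R(T)\le G$. □

Take $K=d^2$ and $T=d^5$. Then no 1-local guarantee can have the form $O(d^\alpha\sqrt T\,\mathrm{polylog}(KT))$ with $\alpha<1$. Already $K=\lceil\sqrt d\,\rceil$ forces $\alpha\ge\frac34$.

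For the converse, Algorithm 1 combines a trace-based switching rule with two known arm selection rules. These are optimism (Abbasi-Yadkori et al., 2011) and inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). The rates are the familiar ones for these rules. What we need to verify is that they hold phase by phase and under distortion.

**Algorithm 1** (input $\delta$)

1. Set $m=1$, $B_0=I_d$ and $\hat\mu_0=0$. Write $\ell_m=\log(8m^2/\delta)$.
2. In round $t$, let $s_{t,i}=\|b_i(t)\|_{B_{m-1}^{-1}}$ and choose an arm as follows.
   - If $K\ge d$, maximize $b_i(t)^\top\hat\mu_{m-1}+\sqrt{44m\ell_m}\,s_{t,i}$.
   - If $K<d$, let $\hat f_i$ be $b_i(t)^\top\hat\mu_{m-1}$ clipped to $[-1,1]$, let $\hat a$ maximize $\hat f_i$, and put $\nu_t=\sqrt{Kt/d}$. Draw each $i\ne\hat a$ with probability $1/(K+\nu_t(\hat f_{\hat a}-\hat f_i))$, and draw $\hat a$ otherwise.
3. End the phase once the sum of $s_{t,a(t)}^2$ over its rounds reaches 1. Then set $B_m=I_d+\sum_{\tau\le t}x_\tau x_\tau^\top$ and $\hat\mu_m=B_m^{-1}\sum_{\tau\le t}x_\tau r(\tau)$, and increase $m$ by one.

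**Theorem 4.3. Regret of Algorithm 1.** *Assume A1–A4, $T\ge d\ge2$ and $\delta\in(0,1)$. Algorithm 1 uses neither $T$ nor future contexts, and it has at most $1+d\log_2(1+T/d)$ phases. For an absolute constant $C$,*
$$G=C\sqrt{dT\min\{K,d\}}\,\log T\,\log(T/\delta)$$
*is a 1-local guarantee at level $\delta$, with $\mathcal G$ equal to the whole sample space. Under any 1-distortion, $R(T)\le G$ still holds with probability at least $1-\delta$.*

The Appendix contains complete proofs of all three theorems.

## 5 Concluding remarks

Independence within consecutive phases does not by itself deliver the $\sqrt{dT}$ rate when contexts change. For large $d$, $T\ge d^5$ and Gaussian noise, the best phase-by-phase guarantee is $\tilde\Theta(\sqrt{KdT})$ if $K\le\sqrt d$, and $\tilde\Theta(d\sqrt T)$ if $K\ge d^2$. An analysis that removes the extra $\sqrt d$ for all $K$ must exploit cancellation of the noise across many phases, as the interleaved algorithms do.

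We have not determined the rate for $\sqrt d<K<d^2$. There our bounds differ by a factor of at most $d^{1/4}$, apart from logarithms. We also have not treated horizons below $d^5$.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

Anonymous. Adaptively phased algorithm for linear contextual bandits. Manuscript under double-blind review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. In *AISTATS*, 2021.

W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

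S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

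T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. In *STOC*, 2021.

## A Appendix

### A.1 Proofs

#### A.1.1 Preliminaries

**Lemma A.1.** *(a) Suppose that $\xi_t$ is conditionally $\mathcal N(0,1)$, that $h_t$ is predictable, and that $\sum_th_t^2\le v$. Then for $z>0$,*
$$\mathbb P\Big(\max_t\sum_{\tau\le t}h_\tau\xi_\tau>z\Big)\le e^{-z^2/(2v)}.$$

*(b) Suppose that $Y_t\in[0,1]$ is adapted, with conditional mean $\bar Y_t$. For sums up to a bounded stopping time, each of the inequalities*
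$$\sum Y_t\le2\sum\bar Y_t+\ell,\qquad\sum\bar Y_t\le2\sum Y_t+2\ell$$
*fails with probability at most $e^{-\ell}$.*

*Proof.* Apply Ville's inequality. For (a), use the martingale $\exp\sum(\theta h_t\xi_t-\theta^2h_t^2/2)$ with $\theta=z/v$. For (b), use $\exp\sum(Y_t-2\bar Y_t)$ and $\exp\sum(\bar Y_t/2-Y_t)$. These are supermartingales because $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. □

The next inequality is a version of the one used by Foster & Rakhlin (2020).

**Lemma A.2.** *Let $p$ be the inverse gap distribution of Algorithm 1, with scores $\hat f$ and parameter $\nu$. For $f\in\mathbb R^K$, put $D=\sum_ip_i(\hat f_i-f_i)^2$. Then*
$$\max_if_i-\sum_ip_if_i\le 2K/\nu+\nu D .$$

*Proof.* Let $\gamma_i=\hat f_{\hat a}-\hat f_i$, and let $*$ maximize $f_i$. We have $1/p_i\le K+\nu\gamma_i$ for all $i$. The left side equals
$$\sum_ip_i\gamma_i+\sum_ip_i(\hat f_i-f_i)+(f_*-\hat f_*)-\gamma_* .$$
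The first term is at most $K/\nu$, and the second is at most $\nu D/2+1/(2\nu)$. The third is at most $\nu D/2+1/(2\nu p_*)\le\nu D/2+K/(2\nu)+\gamma_*/2$. Adding these bounds proves the claim. □

**The guarantee of AP-UCB is 1-local.** Let the ridge parameter be $\lambda\ge1$, and let $d\ge2$ and $T\ge3$.

For a single phase, AP-UCB uses (2) with $\beta=2\sqrt{\log(2KT/\delta)}+\sqrt\lambda$. Given $\mathcal F_{m-1}$, the arms of phase $m$ are fixed. By the Gaussian tail bound, the inequality then fails at a given context with probability at most $2(\delta/(2KT))^2$. Let $\mathcal E_m$ be the event that it holds at all $KT$ contexts. Summing over at most $T$ phases gives (L1).

For pooled data, we use Theorem 2 of Abbasi-Yadkori et al. (2011) and the determinant-trace inequality. With probability $1-\delta'$, they give (2) simultaneously for all sets $S=\{1,\dots,t\}$, with
$$\beta=\sqrt{d\log(1+T/(d\lambda))+2\log(1/\delta')}+\sqrt\lambda .$$
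For $\delta'=\delta e^{-d}$, this is at most the width $\sqrt{3d\log(T/\delta)}+\sqrt\lambda$ used by AP-UCB, which gives (L2). The rest of that analysis is deterministic, which gives (L3).

#### A.1.2 Proof of Proposition 3.2

Use Section 3.1 with $H=n$ and $L=n\lfloor T/(2n^2)\rfloor$. The test rounds cycle through the last $n$ coordinates. For coordinate $j$, arm 1 has context $e_j$ and the other arms have context $-e_j$.

Give these coordinates of $\mu$ independent uniform signs and magnitude $\Delta=\sqrt{n/(2L)}$. Since $L\ge T/(4n)\ge n^2$, we have $\|\mu\|^2\le n/d+n^2/(2L)\le1$. Test rounds that precede the first long phase pay 0. Every other round pays exactly $x_t^\top\mu$.

Every matrix $B_S$ is diagonal. Suppose that $S$ contains $N$ pulls of $\pm e_j$, of which $z$ paid 0. Then
$$|e_j^\top(\hat\mu_S-\mu)|=|\mu_j|\frac{1+z}{1+N}\le|\mu_j|\sqrt{1+z}\;\|e_j\|_{B_S^{-1}} .$$
For a clock coordinate, $z=0$. For a test coordinate, $1+z\le2L/n$ if $S$ is a phase, and $1+z\le2L$ for every $S$. This proves (i) and (ii).

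Now compare with the run in which all test rounds pay 0. The two runs have the same event $\mathcal L$, and they coincide outside it. In the second run, the arms and $\mathcal L$ are independent of the test signs, so each test round costs $\Delta$ on average. Averaging also over $\sigma$ and using Lemma 3.1, we get
$$\mathbb ER(T)\ge\mathbb P(\mathcal L)\frac{L}{2\sqrt d}+\mathbb P(\mathcal L^c)\,nL\Delta .$$
Here $nL\Delta\ge n\sqrt{T/8}\ge d\sqrt T/9$, and $L/(2\sqrt d)\ge d\sqrt T/4$ by (1). Some choice of the signs therefore satisfies (iii). □

#### A.1.3 Proof of Lemma 3.3

We take $d_0$ large enough for the inequalities below.

**Case $K\le d$.** Here $\kappa=\min\{K,\sqrt d\}$. Set
$$g=1,\quad H=n,\quad k=\min\Big\{K,\Big\lfloor\sqrt{n/(48\log d)}\Big\rfloor\Big\},\quad w=\lfloor n/k\rfloor,\quad\rho=\frac3{2k}.$$
Then $k\ge2$, and the stated bounds on the parameters hold. Take the $wk\le n$ vectors $v_{i,a}$ to be orthonormal. Then (M1) holds for every $J$.

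Fix the arms of a block, and let $Y_i$ be the number of hits from menu $i$ in that block. The variables $Y_i$ are independent, lie in $[0,L/w]$, and have mean $L/(wk)$. Since $w/k\ge n/(2k^2)\ge24\log d$, the multiplicative Chernoff bound gives
$$\mathbb P\Big(\sum_iY_i>\frac{3L}{2k}\Big)\le e^{-w/(12k)}\le d^{-2}.$$
A union bound over the blocks proves (M2).

**Case $K>d$.** Set
$$k=\min\{K,d^2\},\quad w=1,\quad g=\lceil d/\sqrt k\rceil,\quad H=g\lfloor n/g\rfloor,\quad\rho=\frac{768\log d}{\sqrt k}.$$
Here $\kappa=\sqrt k$ and $d/\sqrt k\le g\le2d/\sqrt k\le2\sqrt d$. The stated bounds on the parameters follow.

Draw the vectors $v_{i,a}$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Fix $J$ and $(i,a)$, and condition on $v_{i,a}$. Then $v_{i,a}^\top u_J-\mathbf 1\{a=J_i\}$ is a sum of at most $gn$ independent uniform variables in $\{\pm1/n\}$. By Hoeffding's inequality and $n\ge d/3$, its absolute value exceeds $\sqrt\rho/4$ with probability at most
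$$2\exp(-\rho n/(32g))\le2d^{-4}.$$
There are $gk\le2d^2$ pairs $(i,a)$. The inequality in (M1) therefore fails with probability at most $4d^{-2}$ over the vectors and $J$. Hence some fixed choice of the vectors satisfies (M1).

For (M2), fix the arms of a group. In one block, at most $1/\rho$ arms are pulled more than $\rho L$ times. Over the whole group, the number of such arms is at most
$$\frac{H}{g\rho}\le\frac{k}{1536\log d}\le\frac k{100}.$$
The label $J_i$ of the group's menu avoids all of them with probability at least $0.99$. □

#### A.1.4 Proof of Theorem 4.1

Take the menus of Lemma 3.3 and let $L=w\lfloor T/(2Hw)\rfloor$. Then $T/(4H)\le L\le T/(2H)$. This fixes the context sequence. Put
$$\Delta=\sqrt{\varepsilon/(3\rho L)} .$$
The first $H$ coordinates of $\mu$ are $\sigma/\sqrt d$, the last $n$ are $\Delta u_J$, and any others are zero.

Call $J$ *good* if it satisfies the inequalities in (M1). For good $J$,
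$$\|u_J\|^2=\sum_iv_{i,J_i}^\top u_J\le2n\le d .$$
Also $\Delta^2\le d/(3L)\le d^2/T$. Hence $\|\mu\|^2\le\frac12+d^3/T\le1$.

**The distortion.** Call the first $\lfloor\rho L\rfloor$ hits of each block *masked*. In a test round, let $f(t)=\Delta$ if the round is an unmasked hit, and $f(t)=0$ otherwise. In test rounds that precede the first long phase, set
$$\zeta(t)=f(t)-x_t^\top\mu ,$$
so that the reward is $f(t)+\eta(t)$. In all other rounds set $\zeta(t)=0$. These numbers are determined once the arms of the phase are chosen.

For good $J$, we have $|\zeta(t)|\le\Delta(\mathbf 1\{t\text{ is a masked hit}\}+\sqrt\rho/4)$. The sum of $\zeta(t)^2$ over one block is therefore at most
$$\Delta^2(2\rho L+\rho L/8)\le\varepsilon .$$
A phase with nonzero distortion is not long, so it meets the test rounds of only one block. Thus $\zeta$ is an $\varepsilon$-distortion, and $\sum_t\zeta(t)^2\le\varepsilon H\le\varepsilon d$.

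**Most groups stay hidden.** Draw $\sigma$ and $J$ uniformly and independently. The run is well defined for every $J$, whether good or not.

Define an auxiliary run with the same $\sigma$, $J$, seeds and errors, in which every test round pays $f(t)+\eta(t)$ regardless of long phases. The two runs agree up to and including the selection of the first long phase. So they have the same event $\mathcal L$, and they coincide on $\mathcal L^c$.

Call a group *hidden* if, in the auxiliary run, each of its blocks has at most $\rho L$ hits. We claim that each group is hidden with probability at least $0.99$.

To see this, fix a group and modify the auxiliary run by setting $f=0$ throughout that group. In earlier groups, $f$ uses only the labels of those groups. Hence the arms that the modified run pulls in this group are independent of this group's labels. By (M2), with probability at least $0.99$, each block of the group has at most $\rho L$ hits in the modified run. On that event all these hits would be masked. By induction on the rounds, the modified and auxiliary runs then agree until the group ends. This proves the claim.

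Let $\mathcal H$ be the event that at least half of the groups are hidden. Markov's inequality gives $\mathbb P(\mathcal H)\ge0.98$.

**The regret.** For good $J$, a test round that is not a hit costs at least $\Delta(1-\sqrt\rho/2)\ge\Delta/2$. On $\mathcal H\cap\mathcal L^c$ there are at least $(H/2)(L/4)$ such rounds, because $\rho\le3/4$. Put
$$G_0=\min\{L/\sqrt d,\ HL\Delta/16\}.$$
By Lemma 3.1 and (M1),
$$\mathbb P(R(T)\ge G_0,\ J\text{ good})\ge\tfrac12\mathbb P(\mathcal L)+\mathbb P(\mathcal H\cap\mathcal L^c)-0.01\ge\tfrac12\mathbb P(\mathcal H)-0.01\ge0.48 .$$
So there are a fixed $\sigma$ and a fixed good $J$ for which $R(T)\ge G_0$ with probability at least $0.48$.

Finally, $HL\Delta\ge\sqrt{\varepsilon HT/(12\rho)}$, where $H\ge d/6$ and $1/\rho\ge c_1\kappa/\log d$. Combining this with (1) and $\kappa\le d$ gives $G_0\ge c\sqrt{\varepsilon\kappa dT/\log d}$. □

#### A.1.5 Proof of Theorem 4.2

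Let $\varepsilon_0=1/(64\log(200(d+1)))$, and apply Theorem 4.1 with $\varepsilon=\varepsilon_0/q$. For the resulting $\mu$, let $\mathbb Q$ be the law of the seeds and rewards under the distortion, and let $\mathbb P$ be their law in the exact model. Take the events of Definition 2.1 for this instance, and write $p_m=\mathbb P(\mathcal E_m^c\mid\mathcal F_{m-1})$.

Under $\mathbb Q$, the variable $\xi_t=r(t)-x_t^\top\mu-\zeta(t)$ is standard normal given the earlier rewards and the seeds up to the current phase. The same information determines $\zeta(t)$. Define
$$\Lambda_m=\sum_{t=t_{m-1}+1}^{t_{m+q-1}}\Big(\zeta(t)\xi_t+\frac{\zeta(t)^2}2\Big),\qquad\Lambda=\sum_{t=1}^T\Big(\zeta(t)\xi_t+\frac{\zeta(t)^2}2\Big).$$
Then $d\mathbb Q/d\mathbb P=e^\Lambda$, and for every $\mathcal A\in\mathcal F_{m+q-1}$,
$$\mathbb Q(\mathcal A\mid\mathcal F_{m-1})=\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal A}e^{\Lambda_m}\mid\mathcal F_{m-1}].$$
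The two laws are equivalent, so $\sum_mp_m\le\delta$ also holds $\mathbb Q$-almost surely. Therefore
$$\sum_m\mathbb Q(\mathcal E_m^c,\ \Lambda_m\le1)\le e\,\mathbb E_{\mathbb Q}\sum_mp_m\le e\delta,\qquad\mathbb Q(\mathcal G^c,\ \Lambda\le d)\le\delta. \tag{3}$$

It remains to bound the likelihood ratios. Let $V_t=\sum_{\tau\le t}\zeta(\tau)^2$, so that $V_T\le\varepsilon_0d$. For $j=0,\dots,d$, define
$$S^j_t=\sum_{\tau\le t}\zeta(\tau)\xi_\tau\,\mathbf 1\{j\varepsilon_0\le V_{\tau-1},\ V_\tau\le(j+2)\varepsilon_0\}.$$
The coefficients are predictable, and their squares sum to at most $2\varepsilon_0$. Lemma A.1(a) gives
$$\mathbb Q\Big(\max_{j,t}|S_t^j|>\tfrac14\Big)\le2(d+1)e^{-1/(64\varepsilon_0)}=0.01 .$$

Consider the window of $q$ phases that starts with phase $m$, and let $j=\lfloor V_{t_{m-1}}/\varepsilon_0\rfloor$. Over this window, $V$ increases by at most $q\varepsilon=\varepsilon_0$. So the indicator in $S^j$ equals one on every round of the window. Outside the event above, we thus have $\Lambda_m\le\frac12+\frac{\varepsilon_0}2\le1$ for all $m$ simultaneously.

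Lemma A.1(a) also gives
$$\mathbb Q(\Lambda>d)\le\mathbb Q\Big(\sum_t\zeta(t)\xi_t>d/2\Big)\le e^{-d/(8\varepsilon_0)}\le0.01 .$$

Combining these bounds with (3) and (L3), we obtain
$$\mathbb Q(R(T)>G)\le(e+1)\delta+0.02<0.48 .$$
Theorem 4.1 then forces $G\ge c\sqrt{\varepsilon_0\kappa dT/(q\log d)}$. Since $\varepsilon_0$ is of order $1/\log d$, the theorem follows. □

#### A.1.6 Proof of Theorem 4.3

We allow an arbitrary 1-distortion; the exact model is the case $\zeta=0$. For the analysis, define $B_m$ and $\hat\mu_m$ also for a final unfinished phase.

**Number of phases.** In phase $m$, let $W$ be the matrix with columns $B_{m-1}^{-1/2}x_t$, and let $A=WW^\top$. Each column has norm at most one, so $\operatorname{tr}A\le2$. Every phase except possibly the last has $\operatorname{tr}A\ge1$. For such a phase,
$$\det B_m/\det B_{m-1}=\det(I+A)\ge1+\operatorname{tr}A\ge2 .$$
Since $\det B_m\le(1+T/d)^d$, the number of phases satisfies $M\le1+d\log_2(1+T/d)$.

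**Estimation error.** Let $\eta$ and $\zeta$ be the vectors of errors and distortions in phase $m$. Put
$$y=B_{m-1}^{1/2}(\hat\mu_{m-1}-\mu),\qquad z=W(\eta+\zeta),\qquad\Phi_m=\|\hat\mu_m-\mu\|_{B_m}^2 .$$
The squared prediction error of the phase is
$$X_m=y^\top Ay=\sum_{t=t_{m-1}+1}^{t_m}\big(x_t^\top(\hat\mu_{m-1}-\mu)\big)^2 .$$
The ridge equations give $B_m(\hat\mu_m-\mu)=B_{m-1}^{1/2}(y+z)$. Hence
$$\Phi_m=(y+z)^\top(I+A)^{-1}(y+z). \tag{4}$$

Let $h=W^\top(I+A)^{-1}y$, which satisfies $\|h\|^2\le X_m$. Given $\mathcal F_{m-1}$ and $U_m$, the vector $\eta$ is standard normal. By the Gaussian tail bound and Gaussian concentration, each of the inequalities
$$h^\top\eta\le\sqrt{2\ell_mX_m},\qquad\|W\eta\|\le\sqrt2+2\sqrt{\ell_m} \tag{5}$$
fails with conditional probability at most $e^{-\ell_m}$.

Suppose that (5) holds. Using $A\preceq2I$, $\|\zeta\|\le1$ and $\ell_m\ge2$, we bound the three terms of (4):
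$$y^\top(I+A)^{-1}y\le\Phi_{m-1}-X_m/3,$$
$$2h^\top(\eta+\zeta)\le2\sqrt{X_m}\,(\sqrt{2\ell_m}+1)\le X_m/6+27\ell_m,$$
$$z^\top(I+A)^{-1}z\le(2\sqrt2+2\sqrt{\ell_m})^2\le16\ell_m .$$
Since $\Phi_0\le1$, if (5) holds in every phase then for all $m\ge1$,
$$\Phi_m+\tfrac16\sum_{j\le m}X_j\le44m\ell_m. \tag{6}$$

**Case $K\ge d$.** By (6) and $\Phi_0\le1$, the indices are valid upper confidence bounds. Hence $regret(t)\le2\sqrt{44M\ell_M}\,s_{t,a(t)}$. We also have $\sum_ts_{t,a(t)}^2\le2M$. The Cauchy–Schwarz inequality gives $R(T)\le19M\sqrt{T\ell_M}$.

**Case $K<d$.** Let $Y_t=(\hat f_{a(t)}-x_t^\top\mu)^2\in[0,4]$. Clipping does not increase the error, so the sum of $Y_t$ over phase $m$ is at most $X_m$.

Let a bar denote the conditional mean over the draw of $a(t)$. The end of a phase is a stopping time for these draws. By Lemma A.1(b), for sums over phase $m$, each of the inequalities
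$$\sum regret(t)\le2\sum\overline{regret}(t)+2\ell_m,\qquad\sum\bar Y_t\le2X_m+8\ell_m \tag{7}$$
fails with probability at most $e^{-\ell_m}$ given $\mathcal F_{m-1}$.

Lemma A.2 gives $\overline{regret}(t)\le2K/\nu_t+\nu_T\bar Y_t$. If (5) and (7) hold in every phase, then (6) yields $\sum_{t\le T}\bar Y_t\le536M\ell_M$. Therefore
$$R(T)\le8\sqrt{KdT}+1072\sqrt{KT/d}\;M\ell_M+2M\ell_M .$$

**Conclusion.** We have $M=O(d\log T)$ and $\ell_M=O(\log(T/\delta))$, so in both cases the regret is at most $G$. Let $\mathcal E_m$ be the event that (5) holds in phase $m$, together with (7) when $K<d$. For an empty phase, let it be the whole sample space. Then $\mathcal E_m\in\mathcal F_m$, and
$$\sum_m\mathbb P(\mathcal E_m^c\mid\mathcal F_{m-1})\le\sum_{m\ge1}4e^{-\ell_m}=\frac{\pi^2\delta}{12}\le\delta .$$
For $\zeta=0$, this proves the 1-local guarantee. For a general 1-distortion, a union bound gives $\mathbb P(R(T)>G)\le\delta$. □
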